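# Semialgebraic Controllers and a Computable Noise Threshold for Global Stabilization of a Class of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global stabilization of an unknown input-affine polynomial system from noisy data. The polynomials spanning the dynamics are arbitrary, except that the drift vanishes at the origin. We assume the usual rank condition on the data. We also assume that either all coefficients are unknown, or the only prior knowledge is an unactuated block and the remaining states are fully actuated. Stability is required when the parameters vary in time within the compatible set, as is guaranteed by a common Lyapunov function. We prove that if a continuous or sampled feedback achieves this for some noise bound, then a semialgebraic sampled feedback achieves it for every smaller bound. For rational data, and within the range of bounds where the assumptions hold, informativity is decidable at every noise bound except one critical value, which can be computed to any accuracy. The exception cannot be removed. The algorithm uses quantifier elimination, and we make no claim of efficiency.

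**Index Terms.** Data-driven control, nonlinear control, polynomial systems, semialgebraic geometry, decidability.

## I. Introduction

Global stabilization is a basic problem of nonlinear control, and polynomial systems are a natural class on which to attack it by computation. The available methods start from a model or from data. Typically they fix an algebraic form for the controller and its certificate, and search within that form. When the search fails, one does not know whether the form was too narrow or the problem has no solution.

In the model-based setting, sum-of-squares methods use state-dependent matrix inequalities [2], density functions [3], or alternating searches [4]. Algebraic Lyapunov functions exist for exponentially stable systems on bounded regions [5] and for asymptotically stable homogeneous systems [6]. In general, however, a globally asymptotically stable polynomial system may have no polynomial Lyapunov function [7], and not even a continuous semialgebraic one [8]. Moreover, Lyapunov stability [9] and global asymptotic stability [10] are undecidable.

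In the data-driven setting, one asks whether the data are *informative* [11], that is, whether one controller works for all systems that could have produced them. For linear systems and common quadratic Lyapunov functions, there is an exact test [12]. For polynomial systems, sufficient conditions are given in [13]–[15]. Huang, Camlibel, Carloni and van Waarde [1] enlarge the class of Lyapunov functions by exploiting an unactuated block of states. Their Example 3 shows that arbitrarily small noise can defeat a class of Lyapunov functions that suffices for the true system. This raises two questions. Does any algebraic class of controllers suffice? Can one determine how much noise the data tolerate?

Robustness is known to restore decidability on bounded state spaces, where it permits a reduction to finitely many cells; see [16]–[19] for results of this kind. Such a reduction does not settle global asymptotic stabilization. That problem involves infinitely many scales near the origin and near infinity, and the dynamics may change within arbitrarily thin regions.

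In this study, we answer both questions by exploiting the noise model of [1]. Increasing the noise bound perturbs the velocity in every direction, by an amount proportional to the size of the regressor. We show that this relative perturbation leaves only finitely many scales to be distinguished at each point.

Our main contributions are the following.

1. For a game with semialgebraic rules and finitely many moves, every invariant set lies in a semialgebraic set that is invariant up to a prescribed relative error. Its complexity does not depend on the coefficients of the rules (Theorem 1).
2. If the data are informative at some noise bound, then at every smaller bound there are a semialgebraic controller and a semialgebraic Lyapunov function (Theorem 2).
3. For rational data, informativity is decidable away from one critical noise bound, and that bound is computable (Corollary 1).

Items 2 and 3 concern time-varying parameters. They require the rank condition of [1] and one of the two structures in Assumption 2. They impose no homogeneity, growth or richness condition on the polynomials. The controller is sampled, and neither it nor the Lyapunov function is claimed to be continuous.

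Section II proves the result on games. Section III applies it to data-driven stabilization. Section IV gives examples, and Section V concludes.

*Notation:* The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathbb B$, and $\mathbf 1$ is the vector of ones. A set is semialgebraic of *complexity* at most $\kappa$ if it is a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$, with arbitrary real coefficients. The complexity of a map is that of its graph. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

## II. A model-based result on invariant sets

### A. Previous work

We use quantifier elimination, cylindrical decomposition and semialgebraic choice. These are effective and preserve bounds on complexity [20]. The sets of a given complexity form a semialgebraic family, so a first-order formula may quantify over them. We need two further facts.

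**Lemma 1.** *Let $\tau:\mathbb R^n\to[0,\infty)$ be semialgebraic and $\delta>0$. There are a closed nowhere dense semialgebraic set $Y$ and $c>0$ such that $\tau$ varies by a factor at most $e^\delta$ on every ball $z+c\operatorname{dist}(z,Y)\mathbb B$. The complexity of $Y$ and $1/c$ are bounded in terms of $n$, $\delta$ and the complexity of $\tau$.*

*Proof.* Write $z=(z',z_i)$. For any $\delta'>0$, the preparation theorem [21, Thm. 2.1] covers $\mathbb R^n$ by finitely many semialgebraic sets on each of which
$$\tau(z)=a(z')\,|z_i-\vartheta(z')|^{p}\,U(z),\qquad |U-1|<\delta',\quad z_i\ne\vartheta(z').$$
Apply it for each $i$, treating the coefficients of $\tau$ as parameters to obtain uniform bounds. Let $Y$ be the union of the boundaries of these sets and one further point. Then $|z_i-\vartheta(z')|\ge\operatorname{dist}(z,Y)$. The claim follows by changing one coordinate at a time. ∎

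The second fact is Valette's regular vector theorem, in its version for families [22], [23].

**Lemma 2.** *Let $Y\subset\mathbb R^n$ be semialgebraic and nowhere dense. There is a semialgebraic bi-Lipschitz homeomorphism $\chi$ of $\mathbb R^n$ such that $\chi(Y)$ is covered by the graphs of finitely many semialgebraic Lipschitz functions $\zeta_i:\mathbb R^{n-1}\to\mathbb R$. The number of graphs, the Lipschitz constants and the complexities are bounded in terms of $n$ and the complexity of $Y$.*

### B. Games with relative errors

A *position* $(q,z,t)$ consists of a mode $q$ in a finite set $Q$, a point $z\in\mathbb R^n$ and a step size $t>0$. We give the set $\mathcal P$ of positions the hyperbolic metric $(\|dz\|^2+dt^2)^{1/2}/t$, with different modes at infinite distance. Errors are thus measured relative to the step size. We write $D^\varepsilon$ for the set of positions within $\varepsilon$ of some element of $D$.

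A *move* is a finite, possibly empty, set of triples $(q',v,\lambda)\in Q\times\mathbb R^n\times(0,\infty)$. Its *successors* at $(q,z,t)$ are the positions $(q',z+tv,\lambda t)$. A *game* is a finite list of moves, each with a semialgebraic *guard*, which is the set of positions where it is available. The player chooses an available move, and the opponent chooses a successor.

Let $\operatorname{Pre}(D)$ be the set of positions where some available move has all its successors in $D$. A set $E$ is *invariant* if $E\subseteq\operatorname{Pre}(E)$. No regularity of $E$ is assumed.

**Theorem 1.** *Let $E$ be invariant and $\varepsilon>0$. There is a semialgebraic set $D$ with*
$$E\subseteq D\subseteq\operatorname{Pre}(D^\varepsilon).$$
*Its complexity is bounded in terms of $n$, $|Q|$, the list of moves, the complexity of the guards and $\varepsilon$.*

In this section, *bounded* means bounded in terms of these data. The proof is by induction on $n$. Away from a nowhere dense set $Y$, the rules are almost invariant under translations. There we summarize all positions of small step size by finitely many new modes. The resulting game lives near $Y$, so its dimension can be lowered.

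Put $\operatorname{Pre}_\delta(D)=\operatorname{Pre}(D^\delta)^\delta$. It suffices to find, for arbitrarily small $\delta$, a set $D$ of bounded complexity with
$$E\subseteq D^\delta,\qquad D\subseteq\operatorname{Pre}_\delta(D).\tag{1}$$
Indeed, $D_1=\operatorname{Pre}(D^\delta)$ then satisfies $E\subseteq D_1\subseteq\operatorname{Pre}(D_1^{2\delta})$.

**Lemma 3.** *Let $E$ be invariant and let $\hat{\mathcal P}$ be another space of positions. Let $\iota:\hat{\mathcal P}\to\mathcal P$ be semialgebraic and $\ell$-Lipschitz, with $E\subseteq\iota(\hat{\mathcal P})^\delta$. Suppose that, when modes are ignored, $\iota$ has an $\ell$-Lipschitz left inverse. For every $\theta<1$ close enough to $1$, there is a game on $\hat{\mathcal P}$, with all ratios $\lambda$ in $\theta^{\mathbb Z}$, for which $\iota^{-1}(E^{2\delta})$ is invariant and*
$$\iota(\operatorname{Pre}_{\delta'}(\hat D))\subseteq\operatorname{Pre}_{2\delta+\ell\delta'}(\iota(\hat D))\quad\text{for all }\hat D,\ \delta'.$$

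*Proof.* Take as moves all subsets of a large and fine finite grid of triples. Declare a move available at $\hat a$ if its set $O$ of successors satisfies $\iota(\hat a)\in\operatorname{Pre}_{2\delta}(\iota(O))$. The inclusion follows directly.

Let $\iota(\hat a)$ be within $2\delta$ of $e\in E$, and take a move at $e$ whose successors lie in $E$. Each of them is within $\delta$ of some $\iota(\hat b)$. Ignoring modes, $\hat b$ is at bounded distance from $\hat a$. Round each $\hat b$ to the grid with error at most $\delta/\ell$. This gives an available move at $\hat a$ with successors in $\iota^{-1}(E^{2\delta})$. ∎

Apply Lemma 3 with $\iota$ the identity, and keep only those positions of the new invariant set whose step size lies in $\theta^{\mathbb Z}$. They again form an invariant set. By (1), Theorem 1 reduces to the following statement.

> **(N)** Suppose that $|\log\theta|\le\varepsilon<1$, and that all ratios $\lambda$ and all step sizes occurring in $E$ lie in $\theta^{\mathbb Z}$. Then $E\subseteq D\subseteq\operatorname{Pre}_{10\varepsilon}(D)$ for some $D$ of bounded complexity.

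### C. Changes of scale

We first ignore the point $z$. A *node* is a pair $a=(q,k)$, whose integer *level* $k$ stands for the step size $t_a=t_k=t_0\theta^k$. Moves change the level by at most $R\ge1$. A *zone* is an interval of levels on which the available moves depend only on the mode. A set $S$ of nodes is *closed* on a zone if each of its nodes in that zone has an available move with all successors in $S$. A *shift* is a change of level by at most one, made by the player after the opponent's choice.

**Lemma 4.** *Let $N_0=(|Q|+1)R(R+1)$, and let $S$ be closed on a zone $Z$. Obtain $Z'$ by removing $N_0$ levels at each finite end of $Z$. If $(q,k')\in S$ and $k,k'\in Z'$, then from $(q,k)$ the player can use shifts to force a visit to $S$ within $|k-k'|$ steps. The play stays in $Z$ and uses only modes that occur in $S$ over $Z$.*

*Proof.* By symmetry, assume $k'\ge k$. At the current node $(q_i,k_i)$, let $g_i$ be the least level $\ge k_i$ with $(q_i,g_i)\in S$, and put $\Delta_i=g_i-k_i$. While $\Delta_i>0$, play a move that keeps $(q_i,g_i)$ in $S$, and then shift by $+1$. This gives
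$$\Delta_{i+1}<\Delta_i,\qquad g_{i+1}\le g_i+R,\qquad k_{i+1}\ge k_i-R.$$
It remains to check that $k_i$ and $g_i$ stay in $Z$. Put $M=(|Q|+1)R$.

Suppose $g_i$ exceeds $g_0+M$. Consider the first times at which it exceeds $g_0+jR$, for $j=0,\dots,|Q|$. Two of these times, $i<i'$, have the same mode. Minimality of $g_{i'}$ gives $k_{i'}>g_i$, so $\Delta_{i'}<M$. The play ends within $M$ further steps. Hence $g_i\le g_0+N_0$ throughout.

Suppose $k_i$ falls below $k-M$. Two of its first passages below the levels $k-jR$, at times $i<i'$, have the same mode. Since $k_{i'}<k_i$ and $\Delta_{i'}<\Delta_i$, we have $g_{i'}<g_i$. Minimality of $g_i$ gives $g_{i'}<k_i$, so again $\Delta_{i'}<M$. Hence $k_i\ge k-N_0$ throughout. ∎

**Lemma 5.** *Theorem 1 holds for $n=0$.*

*Proof.* We prove (N). There are boundedly many maximal zones. For such a zone $Z$, put $Z_0=Z$ and $Z_{i+1}=Z_i'$. Let $Q_i$ be the set of modes occurring in $E$ over $Z_i$. Then $Q_i=Q_{i+1}$ for some $i\le|Q|$.

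Add to $E$ all nodes visited by the plays of Lemma 4, for the zone $Z_i$, that start in $Q_i\times Z_{i+1}$. Do this for every $Z$. The resulting set is invariant up to shifts. Over each $Z_{i+1}$ it equals $Q_i\times Z_{i+1}$, and only boundedly many other levels exist. Its $\varepsilon$-neighborhood is therefore a union of boundedly many intervals and satisfies (N). ∎

The next lemma replaces an arbitrary potential on the nodes by one of a simple form. Summarizing excursions and pumping words are standard devices for pushdown games [24]. Here they are applied to costs that decay geometrically.

**Lemma 6.** *Let $J$ be finite, $t_0\le C$ and $\psi:Q\times\mathbb N\to[0,C]^J$. Consider a set of edges $(a,b,j,\omega)$ such that the levels of $a$ and $b$ differ by at most $R$, $|\omega|\le C$, and*
$$\psi_j(b)\le\psi_j(a)+\omega t_a.$$
*Partition $\mathbb N$ into $m$ intervals, and let $\gamma,\eta>0$. There are a map $\pi$ of levels, sending each interval into itself, and a function $\tilde\psi:Q\times\mathbb N\to\mathbb R^J$ with the following properties, where $\pi(q,k)=(q,\pi k)$.*

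- *(a) $\|\tilde\psi(a)-\psi(\pi a)\|_\infty\le\eta$.*
- *(b) If $((q,\pi k),(q',\pi k+\sigma),j,\omega)$ is an edge, then $\tilde\psi_j(q',k+\sigma)\le\tilde\psi_j(q,k)+(\omega+\gamma)t_k$.*
- *(c) $\tilde\psi(a)=c_a+t_a s_a$, where $\|s_a\|$ and the number of distinct vectors $c_a$ are bounded in terms of $|Q|,|J|,R,C,\theta,m,\gamma,\eta$.*

*Proof.* Absorb $j$ and the residue of the level modulo $R$ into the mode. A group of $R$ levels that meets two intervals becomes an interval of its own. We may then assume $|J|=R=1$, at the price of bounded factors in $C$ and $\gamma$. Round each $\omega$ up to a multiple of $\gamma/2$, enlarge $C$ accordingly, and call $\omega t_a$ the *cost* of the edge. Cycles have nonnegative cost. A simple path within the levels $\ge k$ has cost $O(t_k)$.

*Step 1: Rounding.* Fix $k_0$, call the levels $k\ge k_0$ *deep*, and make each level $k\le k_0$ an interval of its own. The intervals $[\psi(a),\psi(a)+Ct_a]$, for deep $a$, have total length $O(t_{k_0})$. We can therefore choose boundedly many thresholds outside them, spaced $O(t_{k_0})$ apart and spanning $[0,C]$. Let $\bar\psi$ be $\psi$ rounded down to a threshold at deep nodes, and $\psi$ elsewhere. Then $\bar\psi$ does not increase along edges between deep nodes.

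*Step 2: Pumping.* Let $t_k\Lambda_k(q,q')$ be the infimal cost of a path from $(q,k)$ to $(q',k)$ within the levels $\ge k$. Each $\Lambda_k(q,q')$ is bounded or $+\infty$, and $\Lambda_k(q,q)=0$. The *letter* of level $k$ records the edges leaving it, the values $\bar\psi(\cdot,k)$, and $\Lambda_k$ rounded down to multiples of $\gamma/2$. There are boundedly many letters.

On each interval, the letters form a walk in the graph of pairs that occur consecutively there. On a finite interval, remove simple cycles from the walk, without changing its set of letters, until its length is bounded. Then reinsert equal cycles next to each other. The new walk has the same length and endpoints. On the infinite interval, use a simple path from the first letter, followed by a repeated simple cycle.

The new word consists of boundedly many periodic pieces of bounded period. Choose $\pi k$ in the interval of $k$ so that the old letters at $\pi k,\pi k+1$ are the new letters at $k,k+1$. Form a new graph by copying the edges that leave level $\pi k$ to level $k$, with costs $(\omega+\gamma/2)t_k$.

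*Step 3: No negative cycles.* We claim that a new path from $(q,k)$ to $(q',k)$, within the levels $\ge k$, costs at least $t_k\Lambda_{\pi k}(q,q')$. Use induction on the number of levels the path meets. The part of an excursion that lies in the levels $\ge k+1$ costs at least
$$t_{k+1}\Lambda_{\pi(k+1)}\ge t_{k+1}(\Lambda_{\pi k+1}-\gamma/2),$$
evaluated at its end modes. The surcharge on the edge that starts the excursion pays for the loss. All pieces can thus be replaced by old paths based at level $\pi k$, which proves the claim. In particular, new cycles have nonnegative cost.

*Step 4: The potential.* Let $\tilde\psi(a)$ be the supremum of $\bar\psi(\pi b)-\operatorname{cost}(P)$ over all new paths $P$ from $a$ to any node $b$. Then (b) holds, and simple paths suffice.

A simple path has at most $|Q|+1$ maximal deep subpaths. Each has cost $O(t_{k_0})$, and $\bar\psi\circ\pi$ does not increase along it. Its other edges lie where $\pi$ is the identity. Hence $|\tilde\psi-\psi\circ\pi|=O(t_{k_0})$, with a constant independent of $k_0$. A bounded choice of $k_0$ gives (a).

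*Step 5: The form of the potential.* For $k>l\ge k_0$, write $q\to_{k,l}q'$ if some new path from $(q,k)$ first reaches level $l$ at $(q',l)$. Splitting paths at that node gives
$$\tilde\psi(q,k)=\max\Big\{\bar\psi(q,\pi k),\ \max_{q\to_{k,l}q'}\tilde\psi(q',l)\Big\}+O(t_l).\tag{2}$$
The relation $\to_{k,l}$ is the product of $\to_{k,k-1},\dots,\to_{l+1,l}$. Moreover, $\to_{k,k-1}$ is determined by the new letter at $k$ and by $\to_{k+1,k}$. On a finite periodic piece, it is therefore periodic with bounded period, once boundedly many levels are discarded. On the infinite piece, it is periodic because it depends only on the letters at levels $\ge k$.

Take a bounded common period $p$ of the letters and relations for which all products of $p$ consecutive relations are idempotent. Let $k-p<k<k'$ lie in one piece, with $k'\equiv k\pmod p$. Then (2), with $l=k-p$, gives $|\tilde\psi(q,k)-\tilde\psi(q,k')|=O(t_k)$. As $c_a$, take the value at the last such $k'$, or the limit on the infinite piece. The boundedly many remaining nodes receive their own constants. This proves (c). ∎

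### D. Lowering the dimension

Let $n\ge1$ and adopt the hypotheses of (N). Fix $L\ge1$ that bounds $\|v\|$ and $\lambda^{\pm1}/\theta$ for all triples. Choose $\delta\le\min\{0.1,|\log\theta|/2\}$ so that changing $t$ by a factor up to $e^{2\delta}$ moves every successor by at most $\varepsilon$.

Take a cylindrical decomposition adapted to the guards, with $t$ as the last variable, and apply Lemma 1 to its sections. We obtain a nonempty closed nowhere dense set $Y$ and a function $\varrho(z)=c\operatorname{dist}(z,Y)$, with $c<1$ small. Truncating the sections at $\varrho$ gives semialgebraic functions
$$0=\tau_0<\tau_1\le\dots\le\tau_m=\varrho\quad\text{on }\mathbb R^n\setminus Y.$$
Over every *window* $z+\varrho(z)\mathbb B$, $z\notin Y$, they have three properties:

- Each $\tau_i$ varies by a factor at most $e^\delta$.
- The available moves depend only on the mode in each band $\tau_{i-1}<t<\tau_i$.
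- A move available over one point is available over every other point, at a step size within a factor $e^{2\delta}$.

Fix the constants
$$\mu=\frac\varepsilon L,\quad\gamma=\frac{\mu}{8(L+7)},\quad t_-=\frac\gamma{L^2},\quad t_+=\frac{20}\mu,\quad\eta=\frac{\gamma^2}{32L^2},$$
$$H=51/\gamma+(L+1)t_++40,\qquad r=1/(4H).$$
Then choose $N\ge N_0+2$ so that
$$(L+2)|Q|\,\theta^{N-N_0}<r(1-\theta)\,t_-.\tag{3}$$
The interval $(0,\varrho(z)]$ is covered by the *short* intervals $[\theta^{k+1}\tau_i(z),\theta^k\tau_i(z)]$, $|k|\le N+5$, and the *long* intervals $(\theta^{-N}\tau_{i-1}(z),\theta^N\tau_i(z))$, where $1\le i\le m$.

Form a space $\hat{\mathcal P}$ with a mode $(q,I)$ for each of these interval-valued functions $I$, and further modes $(q,*)$. Its positions represent sets of old positions:
$$\mathcal C((q,I),z,t)=\{q\}\times\{z\}\times I(z),\qquad\mathcal C((q,*),z,t)=\{(q,z,t)\}.$$
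The first set is empty for $z\in Y$. Extend $\mathcal C$ to sets by taking unions. Let $\hat E$ consist of the positions $\hat e$ for which $\mathcal C(\hat e)$ meets $E$, subject to $t=\varrho(z)$ in modes $(q,I)$ and $t\ge\varrho(z)$ in modes $(q,*)$. Then $E\subseteq\mathcal C(\hat E)$.

**Lemma 7.** *For every $\hat e\in\hat E$, there are a set $D$ of bounded complexity and a set $O\subseteq\hat E$ of bounded cardinality such that*
$$\mathcal C(\{\hat e\}^{4r})\subseteq D\subseteq\operatorname{Pre}_{10\varepsilon}\big(D\cup\mathcal C(O^r)\big).$$
*Ignoring modes, $O$ is at bounded distance from $\hat e$.*

*Proof.* Pick $e\in\mathcal C(\hat e)\cap E$. If $\hat e$ has mode $(q,*)$, take $D=\{e\}^{5\varepsilon}$. Choose $O$ to cover the successors of a move that keeps $e$ in $E$. The distance bound holds because $(z,t)\mapsto(z,\max\{t,\varrho(z)\})$ is Lipschitz.

Otherwise, translate and scale so that $\hat e$ lies over $0$ and $\varrho(0)=1/r$. Then $\mathcal C(\{\hat e\}^{4r})$ lies over $5\mathbb B$. If the step size of $e$ exceeds $t_+$, its interval is short and the preceding choice works again. Assume from now on that it is at most $t_+$.

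*Step 1: Freezing the rules.* Consider the nodes with step size at most $Lt_+$. Call a move available at a node if it is available there over some point of the window. Using it over another point of the window costs an error of at most $\varepsilon$.

For a node $a$ of mode $q$, let $E_a$ be the closure of $\{y:(q,y,t_a)\in E\}$. Put $d_a(z)=\min\{\operatorname{dist}(z,E_a),20\}$. There are finitely many moves, so every $y\in E_a$ in the interior of the window has a *good* move: one that is available at $a$ and satisfies $y+t_av\in E_b$ for each successor $(b,y+t_av)$.

Partition the levels as follows. For each long interval over $0$, its levels other than the first and last form one class. Every other level is a class by itself. There are boundedly many classes. A class of the first kind lies in a zone, and in the same long interval over the whole window. Any other level lies in a short interval over every point of the window. By (3), every level with step size at least $t_-/L$ is a class by itself.

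Let $O$ be an $r/4$-dense subset, of bounded cardinality, of the positions of $\hat E$ with modes $(q,I)$ over the window. Call $(b,z)$ *settled* if it is within $\varepsilon$ of $\mathcal C(O^r)$. For $\|z\|\le H$, each of the following conditions implies that $(b,z)$ is settled:

- **(S1)** $d_{b'}(z)<1/2$ for some $b'$ of the same mode and class as $b$.
- **(S2)** $t_b>t_+$ and $d_b(z)<20$.

For (S1), choose a position of $E$ at node $b'$ over a point $y$ with $\|y-z\|<1/2$. Represent it by an element of $\hat E$, using the long or short interval just described. Moving that element from $y$ to $z$ has hyperbolic length at most $3r/4$. Under (S2), $(b,z)$ is within $\varepsilon$ of $E$ itself.

*Step 2: Potentials.* We first define a potential $\psi_0$ that leads from $\mathcal C(\hat e)$ to the vicinity of $E$. If $\hat e$ has a short interval, let $A=S$ consist of the node of $e$, and put $\psi_0=0$ there.

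If it has a long interval, extend its levels by $N_0$ at each finite end to get a zone $Z$. By (3), the intervals $[d_a(0),d_a(0)+Lt_a]$, for $a$ over $Z$, have total length less than one. Choose $\vartheta\in(0,1)$ outside them. Then $S=\{a:d_a(0)<\vartheta\}$ is closed on $Z$ and contains the node of $e$.

Let $A$ be the set of nodes from which the player can force a visit to $S$, using shifts and staying in $Z$. By Lemma 4, $A$ contains every node of $\mathcal C(\hat e)$. Fix a strategy that always lowers the number of steps needed. Its plays never repeat a node. For $a\in A$, let $\psi_0(a)$ be $L+2$ times the largest sum of step sizes along a play from $a$ before it reaches $S$. By (3), $\psi_0\le1$ on $A$. Each transition of this strategy is an edge with label $0$ and $\omega=-(L+2)$. In both cases, put $\psi_0=9$ outside $A$.

Next, let $p$ range over a finite $\sqrt\eta$-dense subset of $H\mathbb B$, and put $\psi_p(a)=d_a(p)^2$. Suppose $t_a\le t_-$ and $d_a(p)<20$. Choose a point $y=y_p(a)$ of $E_a$ nearest to $p$, and a good move at $y$. Each successor satisfies
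$$\psi_p(b)\le\psi_p(a)+\big(2v^\top(y-p)+\gamma\big)t_a.$$
These are the edges with label $p$.

Apply Lemma 6 to obtain $\pi$ and $\tilde\psi$. For a vector $f$ indexed by the labels, define
$$U(f,z)=\min_p\big(f_p+\|z-p\|^2\big),$$
$$\Omega(f)=\{z:\|z\|+f_0\le7\}\cup\{z:U(f,z)+\gamma\|z\|\le50\}.$$
The function $U$ is a finite infimal convolution. We use the identity
$$\|y-p\|^2+\|z-p\|^2=\tfrac12\|y-z\|^2+\tfrac12\|y+z-2p\|^2.\tag{4}$$
Together with Lemma 6(a) and the fact that $d_a$ is $1$-Lipschitz, it gives
$$\tfrac12d_{\pi a}(z)^2-\eta\le U(\tilde\psi(a),z)\le\tfrac12d_{\pi a}(z)^2+3\eta.\tag{5}$$
The upper bound is asserted when $d_{\pi a}(z)<20$ and $\|z\|\le H-10$.

*Step 3: One move.* Let $t=t_a\le t_+$ and $z\in\Omega(\tilde\psi(a))$. We claim that some move available at $a$ has the following property. Each successor can be corrected, by a shift or by at most $\mu t$ in space, to a position $(b,z')$ that is settled or satisfies
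$$t_b\le t_+,\qquad z'\in\Omega(\tilde\psi(b)+\gamma t\mathbf 1).\tag{6}$$

Suppose first that $\|z\|+\tilde\psi_0(a)\le7$. Then $\pi a\in A$ and $\|z\|\le8$. If $\pi a\notin S$, use the strategy at $\pi a$; Lemma 6(b) gives (6). If $\pi a\in S$, then $d_{\pi a}(z)<9$, and (5) puts $z$ in the second part of $\Omega(\tilde\psi(a))$.

It remains to treat that second part. Write $U=U(\tilde\psi(a),z)$ and $d=d_{\pi a}(z)$. Then $d<11$ and $\|z\|\le51/\gamma$. A corrected move raises $\gamma\|z\|$ by at most $(L+1)\gamma t$.

*Case $t>t_-$.* Here $\pi$ fixes $a$ and its successors. Use a good move at a point $y\in E_a$ nearest to $z$, and correct toward $y+tv$. Then $d_b(z')\le\max\{d-\mu t,0\}$. Unless (S1) or (S2) applies, we have $d-\mu t\ge1/2$, and (5) gives
$$U(\tilde\psi(b),z')\le U+4\eta-\mu t/2.$$
Both $4\eta$ and $(L+1)\gamma t$ are at most $\mu t/8$, so (6) follows.

*Case $t\le t_-$.* Let $p$ attain the minimum defining $U$, and put $y=y_p(\pi a)$. By (4) and (5), $\|y+z-2p\|\le\sqrt{8\eta}=\gamma/(2L)$. Use the good move chosen for $y$. Lemma 6(b) gives
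$$\tilde\psi_p(b)+\|z+tv-p\|^2\le U+\big(2v^\top(y+z-2p)+3\gamma\big)t\le U+4\gamma t.\tag{7}$$
If $\|z+tv-p\|\ge1/8$, correct by $\mu t$ toward $p$. This lowers the left side of (7) by at least $\mu t/8=(L+7)\gamma t$, which proves (6). Otherwise $\|z-p\|$ and $\|y-p\|$ are less than $1/6$, so $U\le1/18+\eta$. Then (5) and (7) give $d_{\pi b}(z+tv)<1/2$, and (S1) applies. This proves the claim.

*Step 4: Bounded complexity.* Using Lemma 6(c), round $s_a$ up to a vector $s'_a$ in a finite grid so that
$$\tilde\psi(a)\le c_a+t_as'_a\le\tilde\psi(a)+\gamma t_a\mathbf 1/(2L).$$
Choose $\varepsilon'\le\varepsilon$ so that changing $t_a$ by a factor up to $e^{\varepsilon'}$ changes each entry of $t_as'_a$ by at most $\gamma t_a/(2L)$.

Define an auxiliary game of dimension zero. Its modes are the boundedly many triples $(q,c_a,s'_a)$. The *slice* of a position $((q,c,s),t)$ is $\{q\}\times\Omega(c+ts)\times\{t\}$. Every set of pairs consisting of a mode and a ratio in $\theta^{\mathbb Z}\cap[1/L,L]$ is a move. Such a move is available at a position if the slice of that position lies in
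$$\operatorname{Pre}_{5\varepsilon}\Big(\mathcal C(O^r)\cup\bigcup_i\operatorname{slice}(o_i)\Big)$$
for every choice of positions $o_i$ within $\varepsilon'$ of the respective successors. These guards have bounded complexity.

By Step 3, the positions $((q,c_a,s'_a),t_a)$ with $t_a\le t_+$ form an invariant set. Apply Lemma 5 with tolerance $\varepsilon'$, and let $D_0$ be the union of the slices of the resulting set. Then $D_0$ has bounded complexity and $D_0\subseteq\operatorname{Pre}_{5\varepsilon}(D_0\cup\mathcal C(O^r))$.

Finally, $D_0$ contains $\{a\}\times5\mathbb B$ whenever $\pi a\in A$. The map $\pi$ preserves the levels of each long interval. We may also take the level of $e$ to be a class by itself when applying Lemma 6. Hence $D=D_0^{2\varepsilon}$ contains $\mathcal C(\{\hat e\}^{4r})$ and has the required properties. ∎

*Proof of Theorem 1.* Lemma 5 treats $n=0$. Assume the theorem in dimension $n-1$. We prove (N) in dimension $n$.

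Let $\kappa$ bound the complexity in Lemma 7. Define a game on $\hat{\mathcal P}$ whose moves are the subsets of a large and fine finite grid of triples. A move with successor set $O$ is available at $\hat a$ if some $D$ of complexity at most $\kappa$ satisfies
$$\mathcal C(\{\hat a\}^{3r})\subseteq D\subseteq\operatorname{Pre}_{10\varepsilon}\big(D\cup\mathcal C(O^{2r})\big).$$
The guards have bounded complexity. Rounding the sets $O$ of Lemma 7 to the grid, with error at most $r$, shows that $\hat E^r$ is invariant.

On $\hat E^r$, the ratio $\operatorname{dist}(z,Y)/t$ is bounded. With $\chi$ and $\zeta_i$ from Lemma 2, define
$$\iota\big((\hat q,i,k),z',t\big)=\big(\hat q,\ \chi^{-1}(z',\zeta_i(z')+k\delta't),\ t\big),\qquad z'\in\mathbb R^{n-1}.$$
For small $\delta'$ and a bounded range of integers $k$, its image approximates $\hat E^r$ as closely as we wish. The map is Lipschitz, and projecting $\chi(z)$ gives a Lipschitz left inverse when modes are ignored. Lemma 3, the induction hypothesis and (1) therefore give a set $\hat D$ of bounded complexity with $\hat E^r\subseteq\hat D\subseteq\operatorname{Pre}(\hat D^r)$.

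Put $T=\mathcal C(\hat D^{3r})$. Let $D^*$ be the union of all sets $D$ of complexity at most $\kappa$ that satisfy $D\subseteq\operatorname{Pre}_{10\varepsilon}(D\cup T)$. It has bounded complexity by quantifier elimination. For every $\hat a\in\hat D$, one of these sets contains $\mathcal C(\{\hat a\}^{3r})$. Thus $E\subseteq T\subseteq D^*$, and so $D^*\subseteq\operatorname{Pre}_{10\varepsilon}(D^*)$. This proves the theorem. ∎

## III. Data-driven stabilization

### A. Problem formulation

Following [1], consider
$$\begin{bmatrix}\dot x_1\\\dot x_2\end{bmatrix}=\begin{bmatrix}A_1\\A_2\end{bmatrix}F(x)+\begin{bmatrix}0\\B_2\end{bmatrix}G(x)u,\tag{8}$$
where $x_i\in\mathbb R^{n_i}$. The polynomial maps $F$ and $G$ are given, with $F(0)=0$. The matrices $A_1,A_2,B_2$ are unknown.

We have finitely many samples of $(x,u,\dot x)$, from one or several experiments. Let $\Sigma(\phi)$ be the set of triples $(A_1,A_2,B_2)$ for which the squared residuals of (8) at these samples sum to at most $\phi$. The number $\phi$ is the noise bound $\Phi_{11}$ of [1].

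**Assumption 1.** The sampled vectors $(F(x),G(x)u)$ span their ambient space.

Let $\phi_0$ be the least-squares residual. For $\phi\ge\phi_0$, the sets $\Sigma(\phi)$ are concentric compact ellipsoids, dilated by the factor $\sqrt{\phi-\phi_0}$. We consider two structures.

**Assumption 2 (at the bound $\phi$).** One of the following holds.

- **(I)** $n_1=0$, so that all coefficients are unknown.
- **(II)** $n_1\ge1$, and $B_2G(x)$ has full row rank for all $x$ and all systems in $\Sigma(\phi)$.

Case (I) places no restriction on the number of inputs or on the true input matrix.

A *controller* acts at times $0=t_0<t_1<\cdots$. At time $t_i$, using the entire past, it chooses $t_{i+1}\le\infty$ and a continuous law $u=K_i(t,x)$ to apply until then. The times may accumulate only as the state tends to the origin, after which $u=0$. This includes continuous static and time-varying feedback, as well as sample-and-hold feedback [26]. A controller is *semialgebraic* if
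$$t_{i+1}=t_i+\tau(x(t_i)),\qquad u(t)=K(x(t_i),x(t))$$
with semialgebraic $\tau$ and $K$.

**Definition 1.** The data are *informative at $\phi$* if there are a controller and $\beta\in\mathcal{KL}$ such that all closed-loop solutions satisfy $\|x(t)\|\le\beta(\|x(0)\|,t)$, for all measurable parameter functions with values in $\Sigma(\phi)$. If $n_1=0$, we require this bound for $\|(x(t),u(t))\|$.

A continuous feedback with $K(0)=0$ and a radially unbounded common Lyapunov function provide such a bound. Thus informativity in the sense of [15] implies informativity in our sense. So does informativity in the sense of [1], provided its Lyapunov function is radially unbounded. Example 1 explains this proviso.

### B. A data-driven approach

We write both structures as
$$\dot\xi=\Theta\,\Xi(\xi,w).\tag{9}$$
If $n_1=0$, take $\xi=x$, $w=u$, $\Theta=[A_2\ \ B_2]$ and $\Xi=(F(x),G(x)u)$. If $n_1\ge1$, take $\xi=x_1$, $w=x_2$, $\Theta=A_1$ and $\Xi=F(x)$, so that $x_2$ serves as a virtual input.

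Fix $\phi_0\le\phi_1<\phi_2$, and let $\mathcal T_i$ be the set of matrices $\Theta$ arising from $\Sigma(\phi_i)$. There are rational numbers $\delta\in(0,1)$ and $L\ge1$ with $\|\Theta\|\le L$ on $\mathcal T_2$ and
$$\mathcal T_1e+5\delta\mathbb B\subseteq\mathcal T_2e\quad\text{for all unit vectors }e.\tag{10}$$
This is the only use of the gap between the two bounds. Fix a rational lattice $\mathcal Z$ that is $\delta/2$-dense in the space of $\xi$.

Given $\rho,c,h>0$, call $w$ *allowed* at $y$ if $\|(y,w)\|\le c$ and $\|\Xi(y,w)\|\ge\sqrt h$. In that case, put
$$\hat\Xi=\Xi(y,w)/\|\Xi(y,w)\|,\qquad\mathcal V(y,w)=\mathcal Z\cap(\mathcal T_1\hat\Xi+4\delta\mathbb B).$$
We ask whether the ball $\rho\mathbb B$ can be steered into $(\rho/16)\mathbb B$ by steps $hv$, $v\in\mathcal V(y,w)$. There are two kinds of certificate.

- A *positive certificate* is a set $D$ of pairs $(y,s)$, $s\ge0$, that contains $\rho\mathbb B\times\{\Lambda\}$ for some $\Lambda\ge1$. For each $(y,s)\in D$ with $\|y\|>\rho/16$, there must be an allowed $w$ such that, for every $v\in\mathcal V(y,w)$, some $(y',s')\in D$ satisfies $\|y'-y-hv\|\le\delta h/2$ and $s'\le s-1/2$.
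- A *negative certificate* is a set $D\subseteq\{\|y\|>\rho/16\}$ that meets $\rho\mathbb B$. For each $y\in D$ and each allowed $w$, there must be $v\in\mathcal V(y,w)$ and $y'\in D$ with $\|y'-y-hv\|\le\delta h/2$.

**Lemma 8.** *There is $\kappa$ such that, for all $\rho,c,h>0$, a positive or a negative certificate of complexity at most $\kappa$ exists.*

*Proof.* Let the player choose an allowed $w$ and the opponent choose $v\in\mathcal V(y,w)$, after which $y$ becomes $y+hv$. Let $W_s$ be the set from which the player can force $\|y\|\le\rho/16$ within $s$ steps. A play stays in a translate of $h\mathcal Z$, and moves are possible only from $c\mathbb B$. Hence $W_s$ is constant for $s\ge\Lambda$, for some $\Lambda\ge1$.

Suppose $\rho\mathbb B\subseteq W_\Lambda$. Consider a game with one mode, points $(y,hs)$ and ratios $\lambda=1$. All its guards require $s\ge0$ and step size $h$. The move with displacements $\mathcal V\times\{-1\}$ is available if $\mathcal V=\mathcal V(y,w)$ for an allowed $w$. The empty move is available if $\|y\|\le\rho/16$. The points $(y,hs)$ with $s\in\mathbb N$ and $y\in W_s$ form an invariant set. Theorem 1, with $\varepsilon=\delta/4$, gives a positive certificate.

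Otherwise, reverse the roles. A set of lattice vectors in $(L+4)\mathbb B$ is available at $y$ if $\|y\|>\rho/16$ and the set meets $\mathcal V(y,w)$ for every allowed $w$. The complement of $W_\Lambda$ is invariant, and Theorem 1 gives a negative certificate.

In both games, the list of moves and the bound on the complexity of the guards are independent of $\rho,c,h$. ∎

We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold, let $\phi_0\le\phi_1<\phi_2$, and let Assumption 2 hold at $\phi_1$. Then at least one of the following statements is true.*

- *(a) A semialgebraic controller makes the data informative at $\phi_1$. Moreover, there are a semialgebraic function $V$, bounded above and below by $\mathcal K_\infty$ functions of $\|x\|$, and a continuous positive definite function $\alpha$, such that all closed-loop solutions satisfy*
$$V(x(t_{i+1}))\le V(x(t_i))-\alpha\big(V(x(t_i))\big).$$
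*In case (I), the input is constant between samples.*
- *(b) The data are not informative at $\phi_2$.*

*If the data, the coefficients of $F,G$ and the bounds $\phi_1,\phi_2$ are rational, an algorithm terminates with a true statement among (a) and (b). In case (a), it returns the controller and $V$.*

*Proof.* Let $\mathsf P(\rho,c)$ state that positive certificates of complexity at most $\kappa$ exist for arbitrarily small $h$. Define $\mathsf N(\rho,c)$ likewise for negative certificates. Both are first-order formulas. By Lemma 8, we can fix $\kappa$ so that $\mathsf P$ or $\mathsf N$ holds for every $(\rho,c)$. Consider the sentence
$$\big(\forall\rho\ \exists c:\ \mathsf P(\rho,c)\big)\ \text{ and }\ \big(\forall c\ \exists\rho_0\ \forall\rho<\rho_0:\ \mathsf P(\rho,c)\big),\tag{11}$$
where all variables are positive. We show that informativity at $\phi_2$ implies (11), and that (11) implies (a). For rational input, quantifier elimination finds $\delta$, $L$, $\kappa$ and the truth value of (11). The construction in Steps 2 and 3 is effective as well.

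*Step 1: Informativity at $\phi_2$ implies (11).* Take a controller and $\beta$ as in Definition 1. It suffices to refute $\mathsf N(\rho,c)$ whenever $c>\beta(\rho,0)$. Choose $T$ with $\beta(\rho,T)<\rho/17$, and suppose that $D$ is a negative certificate for a small $h$. Start at $\xi(0)\in D\cap\rho\mathbb B$, with $x_2(0)=0$ if $n_1\ge1$. We choose the parameters by extremal aiming [25]. Below, $C$ denotes constants independent of $h$.

At each time $j\sqrt h$, let $\xi_j$ be the current value of $\xi$. Choose $y\in D$ with $\|\xi_j-y\|^2\le\operatorname{dist}(\xi_j,D)^2+h^2$. If $w$ is allowed at $y$, then (10) gives $\Theta\in\mathcal T_2$ with $y+h\Theta\hat\Xi\in D$. Comparing distances to $\xi_j$ gives $(\xi_j-y)^\top\Theta\,\Xi(y,w)\le Ch$. Any other $w$ with $\|(y,w)\|\le c$ has $\|\Xi(y,w)\|<\sqrt h$. By convexity and a partition of unity, there is therefore a continuous choice of parameters in $\Sigma(\phi_2)$ with
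$$(\xi_j-y)^\top\Theta(w)\,\Xi(y,w)\le C\sqrt h\quad\text{whenever }\|(y,w)\|\le c.$$

Use these parameters until time $(j+1)\sqrt h$. A closed-loop solution exists by Peano's theorem. As long as $\|\xi-y\|\le c-\beta(\rho,0)$, we have $\|(y,w)\|\le c$, and hence
$$\tfrac{d}{dt}\|\xi-y\|^2\le C\big(\|\xi-y\|^2+\sqrt h\big).$$
Gronwall's inequality bounds $\|\xi-y\|^2$ by $O(\sqrt h)$ on $[0,T]$. For small $h$, the condition on $\|\xi-y\|$ thus persists, and $\|\xi(T)\|\ge\rho/17$. This contradicts the choice of $T$.

*Step 2: One sampling period.* Assume (11). By semialgebraic choice, there are positive certificates $D_\rho$ with parameters $c(\rho),h(\rho),\Lambda(\rho)$, all semialgebraic in $\rho$, such that $c(\rho)\to0$ as $\rho\to0$. Necessarily $c\ge\rho$. We take $h\le\min\{1,\rho/(100L)\}$ so small that
$$\|\Xi(\xi,w)-\Xi(y,w)\|\le\delta\sqrt h/L\quad\text{if }\|(y,w)\|\le c,\ \|\xi-y\|\le5Lh.\tag{12}$$
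Delete small open intervals around the finitely many discontinuities of $c,h,\Lambda$. The remaining set $P\subset(0,\infty)$ can be taken to meet every interval $[a,2a]$.

A *guide* for $x$ is a triple $(\rho,y,s)$ with
$$\rho\in P,\qquad(y,s)\in D_\rho,\qquad s\le\Lambda,\qquad\|\xi-y\|\le\delta h.$$
In case (II), we also require $\|x_2\|\le2c$. Every guide satisfies $\|x\|\le4c(\rho)$.

Suppose $\|y\|>\rho/16$. Take $w$ from the certificate, and put $\tau=h/\|\Xi(y,w)\|\le1$. In case (I), apply $u=w$ for time $\tau$. By (12) and convexity of $\mathcal T_1$, the solution stays within $5Lh$ of $y$, and
$$\xi(\tau)\in y+h(\mathcal T_1\hat\Xi+3\delta\mathbb B).\tag{13}$$
In fact $2\delta$ suffices here.

In case (II), put $e=x_2-w$. Let $g(x,e)$ be the point of least norm in the set of vectors $G(x)^\top B_2^\top e$, with $B_2$ ranging over the systems in $\Sigma(\phi_1)$. The function $g$ is continuous and semialgebraic. By Assumption 2, there is $\nu>0$ such that
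$$e^\top B_2G(x)g\ge\|g\|^2\ge\nu\|e\|^2\quad\text{for }\|x\|\le10c.$$
Apply $u=-\Gamma g(x,e)$. If $M$ bounds $\|A_2F\|$ on that ball, then
$$\|e(t)\|\le3c\exp(-\Gamma\nu t)+M/(\Gamma\nu).$$
Choose $\Gamma$ so large that $\|e(\tau)\|\le h$, that $\|e\|\le4c$ throughout, and that replacing $w$ by $x_2$ changes the increment of $\xi$ by at most $\delta h$. This choice can be made semialgebraically, using $\exp(-a)\le1/a$ and $\int_0^\tau\|e\|\le(3c+M)/(\Gamma\nu)$. Then $\|x\|\le10c$ throughout, $\|x_2(\tau)\|\le2c$, and (13) holds again.

By (13), a lattice point nearest to $(\xi(\tau)-y)/h$ belongs to $\mathcal V(y,w)$. The certificate therefore supplies a guide $(\rho,y',s')$ for $x(\tau)$ with $s'\le s-1/2$.

If instead $\|y\|\le\rho/16$, take $w=0$. Choose $\tau\le1$ so short that $\xi$ moves by at most $h$. In case (II), choose $\Gamma$ as above. Then $\|x(\tau)\|\le\rho/16+3h\le\rho/8$.

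*Step 3: The Lyapunov function.* Put $V(0)=0$. For $x\ne0$, define
$$V(x)=\inf\{\rho\,(1+s/\Lambda(\rho)):(\rho,y,s)\text{ is a guide for }x\}.$$
Taking $\rho\in P\cap[\|x\|,2\|x\|]$ shows that $V(x)\le4\|x\|$. The function $c$ is bounded on bounded subsets of $P$ and tends to zero at zero. Since every guide satisfies $\|x\|\le4c(\rho)$, the function $V$ also has a $\mathcal K_\infty$ lower bound.

Choose semialgebraically a guide whose value is at most $V(x)+\rho/(4\Lambda(\rho))$. This is possible because the tolerance is bounded below along a minimizing sequence. The chosen guide satisfies $V(x)/2\le\rho\le2V(x)$. Apply Step 2 to it, and use $u=0$ at the origin.

In the first alternative of Step 2, the value of the guide drops by at least $\rho/(2\Lambda)$. In the second, $V(x(\tau))\le\rho/2$, whereas $V(x)\ge3\rho/4$. In both cases,
$$V(x(\tau))\le V(x)-\rho/(4\Lambda(\rho)).$$
The decrement is bounded below when $V(x)$ ranges over a compact subset of $(0,\infty)$, which gives $\alpha$. Each period lasts at most one time unit. During it, $\|x\|\le10c(\rho)$, and in case (I) also $\|u\|\le c(\rho)$. These bounds give the $\mathcal{KL}$ estimate and prove (a). ∎

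Informativity is inherited by smaller bounds. Let $\phi^*$ be the supremum of the bounds $\phi\ge\phi_0$ at which it holds, with $\phi^*=\phi_0$ if there are none.

**Corollary 1.** *Let Assumption 1 hold, and let Assumption 2 hold at $\bar\phi\ge\phi_0$; in case (I), $\bar\phi$ is arbitrary. Suppose that the data, the coefficients of $F,G$ and $\bar\phi$ are rational. Then $\min\{\phi^*,\bar\phi\}$ can be computed to any accuracy. Moreover, one algorithm decides informativity at every rational $\phi\in[\phi_0,\bar\phi]$ other than $\phi^*$.*

*Proof.* In Theorem 2, statement (a) implies $\phi^*\ge\phi_1$, and (b) implies $\phi^*\le\phi_2$. Repeated trisection of $[\phi_0,\bar\phi]$ proves the first claim.

For the second, run the algorithm on $(\phi,\phi+2^{-k})$, and on $(\phi-2^{-k},\phi)$ whenever $\phi-2^{-k}\ge\phi_0$, for $k=1,2,\dots$. Stop when the first run returns (a) or the second returns (b). If $\phi\ne\phi^*$, one of these outcomes is forced for large $k$. ∎

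**Remark 1.** In case (II), the controller uses high gain, and we do not claim that its input tends to zero. Prior knowledge of further entries, as in [1, Rem. 1], may destroy (10) and is not covered.

## IV. Illustrative examples

**Example 1.** Lemma 1 of [1] replaces radial unboundedness of $V$ by a uniform negative bound on $\dot V$ outside a ball. That argument also needs solutions to exist for all positive times. Consider
$$\dot x_1=(1+x_1^2)^2(x_1^2x_2-x_1),\qquad\dot x_2=-x_2-x_1^3.$$
The function $V=x_1^2/(1+x_1^2)+x_2^2$ satisfies $\dot V=-2\|x\|^2$, so the hypotheses of that lemma hold. Start at $(2,2)$. While $x_1\ge2$ and $x_2\ge1$, we have $\dot x_1\ge x_1^6x_2/2$ and $|dx_2/dx_1|\le4/x_1^3$. Thus $x_2$ stays above $3/2$, and $x_1$ escapes in finite time. This is why Definition 1 is stated in terms of solutions.

**Example 2.** Examples 2 and 3 of [1] have $n_1=n_2=1$, $G=1$ and $F=(x_1,x_2,x_1^k)$, with $k=2$ and $k=3$. Here Assumption 2 says exactly that the data determine the sign of $B_2$. Within that range of noise bounds, Corollary 1 determines how much noise can be tolerated. The same applies to any polynomial $F$ with $F(0)=0$ and any number of unactuated states, provided $x_2$ is scalar, $G=1$ and Assumption 1 holds.

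**Example 3.** The exception in Corollary 1 is necessary. Let $f$ be a polynomial vector field with rational coefficients and $f(0)=0$. Take $n_1=0$ and $G=1$, let $F$ list the monomials of $f$, and let the true input matrix be zero. One can generate rational noise-free samples satisfying Assumption 1. Then $\Sigma(0)$ contains only the true system, and informativity at $\phi=0$ is equivalent to global asymptotic stability of $\dot x=f(x)$. The latter is undecidable [10].

## V. Conclusion

We have studied global stabilization from noisy data when parameters may vary within the compatible set. Under the rank condition and either structure in Assumption 2, semialgebraic sampled controllers suffice at every noise bound below the critical one. For rational data, that threshold can be computed within the range where the assumptions hold. Both facts follow from a theorem on semialgebraic invariant sets for games with relative errors.

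Our complexity bounds are not of practical size, and finding efficient searches for these certificates remains open. It would also be of interest to settle the case in which an unactuated block is known and the remaining states are underactuated.
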